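# How large is a maximum excluding ellipsoid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ME² algorithm surrounds a positive example with an ellipsoid that excludes the negative examples. We ask how much larger this ellipsoid is than the largest excluding ball. In dimension $d$ it has $D=d(d+1)/2$ parameters. If the density of the negatives is constant on the ball explored by the algorithm, we prove that the ellipsoid touches $D(m-1)/(2m-1)$ negatives, where $m$ is the mean eigenvalue of the learned metric. The error is $O(d\log d)$ in quadratic mean, uniformly in the sample size and the hyperparameters. In the hard-margin case, and for any density that is continuous and positive at the center, we obtain the exact large-sample law of the probability mass of the ellipsoid. In this limit, its mean is $d^2/4+O(d)$ times that of the ball, although the ellipsoid is nearly round. In the plane the factor is $\frac52-\frac{\log(1+\sqrt2)}{2\sqrt2}=2.188\ldots$

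## 1. Introduction

In fraud detection and other imbalanced problems, each of the few positive examples has to account for a whole region of the feature space. Metzler et al. [10] build such regions with ME² (Maximum Excluding Ellipsoids), which learns one Mahalanobis metric per positive example. They prefer ellipsoids to balls because ellipsoids can cover more space, but they do not say how much more. The answer measures both the benefit and the cost of learning the metric, since the mass of an ellipsoid under the negative distribution is its false positive rate.

Existing results leave this question open. The stability bound of [10], based on [2], concerns the hinge loss and diverges as the regularization vanishes. Fetaya and Ullman [7] study a closely related hard-margin problem from an algorithmic point of view. The best general information comes from scenario optimization and sample compression [3,4]. With $n$ negatives and a hard margin, this theory bounds the expected false positive rate by $D/(n+1)$. It also shows that the rate is close to the fraction of support vectors, but it does not predict that fraction.

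Two lines of work in geometry are also related. Klartag [8] uses a random process to construct a lattice-free ellipsoid of volume of order $d^2$. He is guided by the heuristic that the volume should match the number of contact points, so the order $d^2$ is anticipated there, for a different ellipsoid. The number $d^2/4$ is the threshold for fitting an ellipsoid through Gaussian points [6,9]. That threshold comes from the positivity constraint, which is never active in ME², and we do not use it.

Our starting point is a symmetry. A locally uniform sample is invariant under small volume-preserving linear maps, whereas the regularizer of ME² is not. When such a map is applied, the directions fixed by the contact points and the remaining directions react with opposite signs. Invariance forces the two effects to balance, and this determines the number of contact points. Reading the dimension of a face from a divergence is classical [5,11], and our fluctuation bound is a version on a group of the second-order Stein formula of Bellec and Zhang [1].

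We obtain three results.

1. For a density that is constant on the explored ball, we determine the number of contact points up to $O(d\log d)$, for all sample sizes and hyperparameters. This gives the expected generalization gap of the false positive rate.
2. Under the same assumption and with a hard margin, suppose the explored ball contains $N\ge1$ negatives on average. Then $n$ times the mass of the ellipsoid is $D(N^{2/d}-1)/(2N^{2/d}-1)$, up to $O(d\log d)$ in quadratic mean.
3. With a hard margin and a density that is continuous and positive at the center, we give the limit law of this rescaled mass in every dimension $d\ge2$. Its mean is $d^2/4+O(d)$ and its variance is of order $d^2$. In this regime, ME² thus attains asymptotically half of the distribution-free bound.

To our knowledge, these quantities have not been determined before. Section 2 sets up the problem. Section 3 proves the first two results and Section 4 the third. Section 5 discusses what remains open.

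## 2. Excluding ellipsoids and their contact points

### 2.1. Problem formulation

Let $d\ge2$ and place the positive example at the origin. The negatives $x_1,\dots,x_n$ are drawn independently from a distribution $P_-$ with a density. We write $z_i=x_ix_i^T$ and equip the space $\mathrm{Sym}$ of symmetric matrices, of dimension $D$, with the Frobenius inner product. For $\lambda,\mu,B>0$, ME² solves
$$
\min_{M,\ 0\le R\le B}\ \frac1n\sum_i[R-\langle M,z_i\rangle]_++\mu(B-R)^2+\lambda\|M-I\|_F^2. \tag{1}
$$
By $\lambda=0$ we denote the *hard-margin* problem: $R=B$, and $M$ minimizes $\|M-I\|_F$ subject to $\langle M,z_i\rangle\ge B$ for all $i$. Lemma 1 justifies this notation.

The learned ellipsoid is $\mathcal E=\{x:x^TMx<R\}$. Let $J$ be the number of negatives inside it, let $K$ be the number on its boundary (the *contact points*), and let $S=J+K$. We set
$$
V=nP_-(\mathcal E),\qquad m=\frac{\operatorname{tr}M}{d},\qquad \kappa(m)=D\,\frac{m-1}{2m-1}.
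$$
For the largest excluding ball, the analogue of $V$ has mean $n/(n+1)$ and tends to a standard exponential variable. Hence $V$ measures the gain over the ball.

Throughout, $C$ and $c$ are positive absolute constants, and $\|X\|_2=(\mathbb EX^2)^{1/2}$.

### 2.2. Optimality conditions and the hard-margin limit

For every $\lambda\ge0$, the solution is characterized by
$$
M=I+\sum_i\alpha_iz_i,\qquad R=B-\frac\lambda\mu\sum_i\alpha_i,\qquad 0\le\alpha_i\le\frac1{2\lambda n}, \tag{2}
$$
where $\alpha_i=0$ for points outside $\overline{\mathcal E}$ and $\alpha_i=1/(2\lambda n)$ for points in $\mathcal E$. When $\lambda=0$, there is no upper bound and no point lies in $\mathcal E$. The constraints on $R$ are redundant: almost surely, $R\le0$ would force all $\alpha_i=0$, and hence $R=B$.

Since $M\succeq I$, the ellipsoid lies in the ball of radius $\sqrt B$, which we call the *explored ball*. Conditions (2) also give the following *locality* property. If the weight $1/n$ in (1) is held fixed, then adding or deleting points outside $\overline{\mathcal E}$ does not change the solution.

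**Lemma 1.** *Almost surely, $K\le D$ and the matrices $z_i$ of the contact points are linearly independent. For $\lambda=0$, their multipliers are positive. As $\lambda\downarrow0$, the solution of (1) tends to the hard-margin solution, and eventually has the same contact points and $J=0$.*

*Proof.* The vectors $(xx^T,-1)$ span $\mathrm{Sym}\times\mathbb R$. A nonzero polynomial vanishes only on a null set, so almost surely any $D+1$ or fewer of the $(z_i,-1)$ are independent. The same holds for any $D$ or fewer of the $z_i$. For a contact point, $(z_i,-1)$ is orthogonal to $(M,R)\ne0$, whence $K\le D$.

If a contact point has $\alpha_i=0$, it lies on the boundary of the ellipsoid learned without it. This event has probability zero.

Let $M_0$ be the hard-margin solution. The optimal value of (1) is at most $\lambda\|M_0-I\|_F^2$. Thus $\|M-I\|_F\le\|M_0-I\|_F$, $R\to B$, and the loss tends to zero. Uniqueness gives $M\to M_0$. Since $\alpha_i|x_i|^2\le\operatorname{tr}M$, the multipliers stay bounded, so $J=0$ eventually. Points outside the closed limiting ellipsoid stay outside. By linear independence, the other multipliers converge to their positive limits. □

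## 3. Size and generalization guarantees

### 3.1. Mass and shape of the ellipsoid

We first compare $V$ with $S$. Results of this kind are known [4], and we include a short proof of the form we need.

**Lemma 2.** *For any density and any $\lambda\ge0$, the variable $\xi=[V-2S]_+$ satisfies $\Pr(\xi>t)\le2e^{-t/2}$. If $\lambda=0$ and $n\ge2D$, then $\|V-K\|_2\le Cd$.*

*Proof.* Hold the weight $1/n$ fixed. Run the algorithm on $s$ independent points, and let $\pi_s$ be the law of $p=P_-(\mathcal E)$ restricted to the event that all $s$ points lie in $\overline{\mathcal E}$. By locality, a sample of size $n$ satisfies
$$
\Pr(S=s,\ P_-(\mathcal E)\in dp)=\tbinom ns(1-p)^{n-s}\pi_s(dp).
$$
The same decomposition for a Poisson sample of mean size $qn$ gives $\sum_s\frac{(qn)^s}{s!}\int e^{-qnp}\pi_s(dp)=1$.

The function $(1-p)^{n-s}e^{np}$ is maximal at $p=s/n$. Its value there is $\exp(-\int_0^s\log(1-t/n)\,dt)\le\prod_{j=1}^s(1-j/n)^{-1}$. For $s\le n/2$ it follows that $\binom ns(1-p)^{n-s}\le2n^se^{-np}/s!$. Therefore, for all $q>0$,
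$$
\mathbb E\big[q^Se^{(1-q)V};\ S\le n/2\big]\le2.
$$
The first claim follows with $q=1/2$, because $S>n/2$ implies $\xi=0$. For the second, take $q=1\pm1/d$. Using $S=K\le D\le d^2$ and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get $\mathbb Ee^{\pm(K-V)/d}\le2e$. □

The rest of this section uses the following assumption.

**Assumption (U).** The density of $P_-$ is a positive constant on the explored ball.

Let $N$ be the expected number of negatives in that ball. By locality, we may and do take $P_-$ to be uniform on a centered ball of radius $\rho\ge\sqrt B$.

Let $b_1,\dots,b_d$ be the eigenvalues of $M/m$. We measure the distance to a ball by
$$
\Psi=-\tfrac12\sum_a\log b_a=\tfrac12\sum_a(b_a-1-\log b_a)\ge0.
$$
The volume formula for an ellipsoid and the inequality $b-1-\log b\ge(b-1)^2/(2\max(1,b))$ give
$$
V=n\rho^{-d}(R/m)^{d/2}e^{\Psi},\qquad \sum_a\frac{(b_a-1)^2}{b_a+1}\le4\Psi. \tag{3}
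$$

Set $W_i=n(|x_i|/\rho)^d$, with order statistics $W_{(l)}$, and let $\zeta=\max_l[\log(l/W_{(l)})]_+$. Since $\Pr(W_{(l)}\le sl)\le\binom nl(sl/n)^l\le(es)^l$, we have $\Pr(\zeta>t)\le6e^{-t}$.

**Lemma 3.** *Under (U), for every $\lambda\ge0$, almost surely $\Psi\le\log(2D+2)+1+\xi+\zeta$. In particular, $\|\Psi\|_2\le C\log d$.*

*Proof.* If all multipliers vanish, then $\Psi=0$. Otherwise let $w_i=\alpha_i/\sum_l\alpha_l$. By (2) and $\operatorname{tr}M^2\ge dm^2$,
$$
R\sum_i\alpha_i\ge\sum_i\alpha_i\langle M,z_i\rangle=\operatorname{tr}(M^2-M)\ge m\operatorname{tr}(M-I)=m\sum_i\alpha_i|x_i|^2.
$$
Thus $\sum_iw_i|x_i|^2\le R/m$. Jensen's inequality and (3) yield
$$
\Psi\le\log V-\sum_iw_i\log W_i. \tag{4}
$$
Let $j=\max(J,1)$. Interior points carry the largest possible multiplier, so $w_i\le1/j$. Hence
$$
\sum_iw_i\log W_i\ge\frac1j\sum_{l\le j}\log W_{(l)}\ge\log j-1-\zeta.
$$
Finally, $S\le(D+1)j$ gives $V/j\le2D+2+\xi$. □

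### 3.2. Response to a linear deformation

For a function $\Phi$ of the sample $x$ and a matrix $H$, let $\partial_H\Phi$ be the derivative of $\Phi(e^{tH}x)$ at $t=0$, where the matrix acts on every point. We write $L_AH=AH+HA$.

**Lemma 4.** *Let $\lambda>0$. The map $g\mapsto(M,R)(gx)$ is locally Lipschitz on $GL_d$, uniformly in $x$. For almost every $x$ it is differentiable at $I$, and for $H\in\mathrm{Sym}$,*
$$
\partial_HM=L_{M-I}H-\Pi L_{2M-I}H. \tag{5}
$$
*Here $\Pi$ is a symmetric operator on $\mathrm{Sym}$ with $0\preceq\Pi\preceq\mathrm{Id}$ and $K-1\le\operatorname{tr}\Pi\le K$.*

*Proof.* In the variable $Q=g^TMg$, the loss for the sample $gx$ is convex and does not depend on $g$. For $g$ in a compact set, the regularizer is uniformly strongly convex, and its gradient is Lipschitz in $g$ on bounded sets. The minimizers are bounded, since comparison with $(I,0)$ gives $\lambda\|M-I\|_F^2\le\mu B^2$. The Lipschitz claim follows.

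A Lipschitz function is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set. We apply this in the variable $g$ and use Fubini's theorem. For almost every $x$, the solution is then differentiable at $I$, and $\partial_H(\langle M,z_i\rangle-R)=0$ at every contact point.

The multipliers of the other points are locally constant. Those of the contact points are differentiable, by (2) and Lemma 1. Let $Z:\mathbb R^K\to\mathrm{Sym}$ have the contact matrices $z_i$ as columns, and let $\dot\alpha$ be the derivative of their multipliers. Differentiating (2) and the contact equations gives
$$
\partial_HM=L_{M-I}H+Z\dot\alpha,\qquad Z^T(\partial_HM+L_MH)=-\tfrac\lambda\mu\mathbf 1\mathbf 1^T\dot\alpha.
$$
This is (5) with $\Pi=Z(Z^TZ+\frac\lambda\mu\mathbf 1\mathbf 1^T)^{-1}Z^T$. This operator is positive semidefinite. It equals the orthogonal projection onto the range of $Z$ minus a positive semidefinite operator of rank at most one, which gives the stated bounds. □

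We apply the invariance to a bounded transform of the metric:
$$
\nu=2m-1,\qquad A=\frac{2M-I}{\nu},\qquad T=(A-I)(A+I)^{-1}.
$$
Let $\pi$ be the orthogonal projection of $\mathrm{Sym}$ onto the traceless matrices. Define the operator $\mathcal T$ by $\mathcal TH=\pi\,\partial_{\pi H}T$.

**Lemma 5.** *If $\lambda>0$ and $\rho>\sqrt B$, then $\mathbb E(\operatorname{tr}\mathcal T)^2\le\mathbb E\operatorname{tr}(\mathcal T^2)$.*

*Proof.* Fix a radius between $\sqrt B$ and $\rho$. For $g$ of determinant one and close to $I$, the parts of $x$ and $gx$ within this radius have the same law. By locality, we may substitute $gx$ for $x$ in the expectations below.

Let $(H_a)$ be an orthonormal basis of the traceless symmetric matrices, and let $T_a=\langle T,H_a\rangle$. Put $g=e^{tH_a}$ and $h=e^{tH_b}$. Expanding the products and substituting gives
$$
\begin{aligned}
&\mathbb E\big[(T_a(gx)-T_a(x))(T_b(hx)-T_b(x))\big]\\
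&\quad-\mathbb E\big[(T_a(h^{-1}x)-T_a(x))(T_b(g^{-1}x)-T_b(x))\big]\\
&\qquad=\mathbb E\big[T_a(h^{-1}gx)\,(T_b(hg^{-1}h^{-1}gx)-T_b(x))\big].
\end{aligned}
$$
We have $hg^{-1}h^{-1}g=I+t^2[H_a,H_b]+O(t^3)$. Divide by $t^2$ and let $t\to0$. Lemma 4 allows dominated convergence, so
$$
\mathbb E\big[\partial_{H_a}T_a\,\partial_{H_b}T_b-\partial_{H_b}T_a\,\partial_{H_a}T_b\big]=\mathbb E\big[T_a\,\partial_{[H_a,H_b]}T_b\big].
$$
The algorithm commutes with rotations, so $\partial_\Omega T=[\Omega,T]$ for skew-symmetric $\Omega$. Summed over $a$ and $b$, the left side is $\mathbb E[(\operatorname{tr}\mathcal T)^2-\operatorname{tr}\mathcal T^2]$. The right side is
$$
\mathbb E\sum_b\langle[[T,H_b],T],H_b\rangle=-\mathbb E\sum_b\|[T,H_b]\|_F^2\le0.\qquad\square
$$

### 3.3. Number of contact points and generalization gap

**Proposition 1.** *Under (U), for every $\lambda\ge0$, we have $\|K-\kappa(m)\|_2\le Cd(1+\|\Psi\|_2)$.*

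*Proof.* First suppose $\lambda>0$ and $\rho>\sqrt B$. Let $a_i$ and $t_i=(a_i-1)/(a_i+1)$ be the eigenvalues of $A$ and $T$. Set $\chi=\sum_i(a_i-1)^2/(a_i+1)$ and $a_*=\max_ia_i\ge1$. Since $\operatorname{tr}A=d$,
$$
\sum_it_i=-\chi/2,\qquad\sum_it_i^2\le\chi,\qquad a_*\le\min(d,\chi+3). \tag{6}
$$
The eigenvalues $m_i$ of $M$ are at least one, so (3) gives
$$
\chi=\sum_i\frac{4(m_i-m)^2}{(2m-1)(2m_i+2m-2)}\le\sum_i\frac{4(m_i-m)^2}{m(m_i+m)}\le16\Psi.
$$

By (5) and the chain rule, $\mathcal T=\pi\mathcal G(\mathrm{Id}-\mathcal R)\mathcal U\pi$, where
$$
\mathcal U=(\mathrm{Id}-2\Pi)L_A-\tfrac2\nu\mathrm{Id},\qquad\mathcal RX=\tfrac{\operatorname{tr}X}dA,\qquad\mathcal GX=2(I+A)^{-1}X(I+A)^{-1}.
$$
The norms of these operators are at most $4a_*$, $\sqrt{a_*}$ and $2$, respectively. Hence $\mathcal T-\mathcal{GU}$ has rank at most three and norm at most $Ca_*^{3/2}\le C\sqrt d(1+\chi)$. It follows that
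$$
|\operatorname{tr}\mathcal T-\operatorname{tr}\mathcal{GU}|+\|\mathcal T\|_{HS}\le Cd(1+\chi),
$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Since $\operatorname{tr}\mathcal T^2\le\|\mathcal T\|_{HS}^2$, Lemma 5 yields
$$
\|\operatorname{tr}\mathcal{GU}\|_2\le Cd(1+\|\Psi\|_2). \tag{7}
$$

We now compute this trace. The eigenvectors of $A$ induce an orthonormal basis of $\mathrm{Sym}$, indexed by $i\le j$. In this basis, $\mathcal G$ and $L_A\mathcal G$ are diagonal, with entries $(1-t_i)(1-t_j)/2$ and $1-t_it_j$. The diagonal entries $u_{ij}$ of $\mathrm{Id}-2\Pi$ lie in $[-1,1]$ and sum to $D-2\operatorname{tr}\Pi$. Therefore
$$
\operatorname{tr}\mathcal{GU}=\sum_{i\le j}u_{ij}(1-t_it_j)-\frac1\nu\sum_{i\le j}(1-t_i)(1-t_j).
$$
By (6), both $\sum_{i\le j}|t_it_j|$ and $|\sum_{i\le j}(t_i+t_j)|$ are at most $(d+1)\chi/2$. As $D(1-1/\nu)=2\kappa(m)$, we obtain
$$
\big|\operatorname{tr}\mathcal{GU}-2(\kappa(m)-\operatorname{tr}\Pi)\big|\le\tfrac32(d+1)\chi.
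$$
Together with (7) and $|K-\operatorname{tr}\Pi|\le1$, this proves the claim.

For fixed $\lambda>0$, the variables $K$, $\kappa(m)$ and $\Psi$ are bounded. The case $\rho=\sqrt B$ therefore follows by convergence in total variation. The case $\lambda=0$ follows from Lemma 1, since Lemma 3 makes $\Psi^2$ uniformly integrable. □

We can now state the finite-sample result.

**Theorem 1.** *Assume (U), and let $n\ge1$, $\lambda\ge0$ and $\mu,B>0$ be arbitrary.*

*(i) The number of contact points satisfies $\|K-\kappa(m)\|_2\le Cd\log d$.*

*(ii) Let $\mathcal E'$ be learned from $x_1,\dots,x_{n-1}$, with the weight $1/n$ unchanged. Then*
$$
\left|\mathbb EP_-(\mathcal E')-\frac{\mathbb EJ}n-\frac{\mathbb E\kappa(m)}n\right|\le\frac{Cd\log d}n.
$$

*(iii) If $\lambda=0$ and $N\ge1$, then*
$$
\left\|V-D\,\frac{N^{2/d}-1}{2N^{2/d}-1}\right\|_2\le Cd\log d.
$$

*Proof.* Part (i) combines Proposition 1 and Lemma 3.

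By locality, $x_n\in\overline{\mathcal E'}$ if and only if $x_n\in\overline{\mathcal E}$. Exchangeability gives $\mathbb EP_-(\mathcal E')=\mathbb E(J+K)/n$, and (ii) follows.

For (iii), let $r=\min(\sqrt B,\min_i|x_i|)$. The matrix $(B/r^2)I$ is feasible, so $\sqrt d(m-1)\le\|M-I\|_F\le\sqrt d(B/r^2-1)$. With (3), this gives
$$
e^{-\zeta}\le\min(N,W_{(1)})\le Nm^{-d/2}\le V\le2D+\xi. \tag{8}
$$
Thus $\|\log m-\frac2d\log N\|_2\le C(\log d)/d$. On $m\ge1$, the function $\kappa$ is $D$-Lipschitz in $\log m$, so (i) implies $\|K-\kappa(N^{2/d})\|_2\le Cd\log d$.

If $n\ge2D$, Lemma 2 concludes. If $n<2D$, then $\kappa(N^{2/d})\le(2D/d)\log n\le Cd\log d$, and it suffices to use $0\le V\le2K+\xi$. □

Since $\kappa<D/2$, under (U) no choice of hyperparameters makes the gap in (ii) exceed $(d^2/4+Cd\log d)/n$. Part (iii) shows two regimes in high dimension. The gain over the ball is asymptotic to $d\log N$ when $\log d\ll\log N\ll d$, and it saturates at $d^2/4$ when $\log N\gg d$.

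## 4. The large-sample limit

In this section $\lambda=0$, and we only assume that $P_-$ has a density $f$ that is continuous and positive at the origin.

### 4.1. Exact law

For $d\le k\le D$, consider the *reference measure* under which $y_1,\dots,y_k$ are uniform on the unit sphere, $w$ is uniform on the probability simplex, and all are independent. Let $G=(d\sum_iw_iy_iy_i^T)^{1/2}$, with eigenvalues $\gamma_a$, and define
$$
F_k(y,w)=c_k\det\big[(y_i^TG^{-1}y_j)^2\big]_{i,j\le k}\ \prod_{a<b}\frac{2\sqrt{\gamma_a\gamma_b}}{\gamma_a+\gamma_b},\qquad c_k=\frac{4\,(d^2/2)^k}{d\,2^D\,k!}. \tag{9}
$$

**Proposition 2.** *The functions $F_k$, $d\le k\le D$, form the probability density of a triple $(K_\infty,y,w)$ with respect to the reference measures. As $n\to\infty$, the triple $(K,V,M/m)$ converges in law to $(K_\infty,V_\infty,dG/\operatorname{tr}G)$. Given $(K_\infty,y,w)$, the variable $V_\infty$ has the $\mathrm{Gamma}(K_\infty,1)$ law. All moments of $K$ and $V$ converge.*

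Conditional Gamma laws are a general feature of Poisson processes [12]. The specific content here is (9).

*Proof.* We begin with $B=1$ and $P_-$ uniform on the unit ball, whose volume we denote by $\omega$. By Lemma 1, the contact points and their positive multipliers satisfy
$$
M-I-\sum_{i\le k}\alpha_iz_i=0,\qquad x_i^TMx_i-1=0\quad(i\le k). \tag{10}
$$
Conversely, take any such solution with linearly independent $z_i$. It is the optimum when the other $n-k$ points lie outside the ellipsoid. This has probability $(1-p)^{n-k}$, where $p=(\det M)^{-1/2}$.

These solutions can be parametrized by $(x_1,\dots,x_k)$. They can also be parametrized by $\alpha$ and the unit vectors $y_i=M^{1/2}x_i$, because $M\succeq I$ is determined by $M^2-M=\sum_i\alpha_iy_iy_i^T$. To find the Jacobian, we write the coarea measure $\delta(\Phi)\,dM\,dx\,d\alpha$ in both parametrizations, where $\Phi$ denotes the left sides of (10).

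The derivative of $\Phi$ in $(M,\alpha)$ is $\begin{pmatrix}\mathrm{Id}&-Z\\Z^T&0\end{pmatrix}$. The measure is therefore $dx/\det(Z^TZ)$, with $(Z^TZ)_{ij}=(y_i^TM^{-1}y_j)^2$.

Next, substitute $x_i=\sqrt{s_i}M^{-1/2}y_i$. At $s_i=1$ we have $dx_i=\frac d2\omega p\,ds_i\,d\sigma(y_i)$, where $\sigma$ is the uniform probability on the sphere. The map $\Phi$ becomes
$$
\Big(M^{-1/2}\big(M^2-M-\textstyle\sum_i\alpha_is_iy_iy_i^T\big)M^{-1/2},\ (s_i-1)_i\Big).
$$
On its zero set, its derivative in $(M,s)$ is block triangular, with determinant $\prod_{a\le b}(m_a+m_b-1)/\sqrt{m_am_b}$. If the contact points are listed in random order, the density of $(K,y,\alpha)$ with respect to $d\sigma^k\,d\alpha$ is thus
$$
\binom nk(1-p)^{n-k}\Big(\frac d2\,p\Big)^k\det\big[(y_i^TM^{-1}y_j)^2\big]\prod_{a\le b}\frac{\sqrt{m_am_b}}{m_a+m_b-1}. \tag{11}
$$

Here $N=n$. By (8) and Lemma 3, $n^{-2/d}M$ is tight in the open cone of positive definite matrices. In particular, $\Pr(K<d)\to0$. Write $\alpha_i=n^{4/d}\,t\,d\,w_i$, with $t>0$ and $w$ in the simplex. Uniformly for $\sqrt t\,G$ in compact subsets of the cone,
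$$
n^{-2/d}M\to\sqrt t\,G,\qquad np\to v=t^{-d/4}(\det G)^{-1/2}.
$$
The powers of $n^{4/d}$ in $d\alpha$ and in the determinant cancel. The rest of $d\alpha$ is $d^kt^{k-1}dt/(k-1)!$ times the uniform law of $w$, and $|dt/t|=\frac4d|dv/v|$. Hence (11) converges on these sets to
$$
F_k(y,w)\,\frac{v^{k-1}e^{-v}}{(k-1)!}\,dv.
$$
By tightness, this limit has total mass one and the convergence holds in total variation.

For a general $f$, compare the sample with $\lceil nf(0)\omega B^{d/2}\rceil$ uniform points in the explored ball. After dilation by $n^{1/d}$, both samples converge in total variation on each fixed ball to the same Poisson process. By the tightness above, a large fixed ball contains the dilated closed ellipsoid of the uniform sample with probability close to one. By locality, the two ellipsoids can then be coupled to coincide with probability tending to one. By continuity of $f$, the ratio of their values of $V$ tends to one.

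Finally, the moments converge because $K\le D$ and $V\le2D+\xi$. □

### 4.2. Gain over the ball

The exact law lets us remove the logarithm of Theorem 1 in the limit, and gives a closed form in the plane.

**Theorem 2.** *Let $\lambda=0$, and let the density of the negatives be continuous and positive at the center. Then*
$$
\Big|\mathbb EV_\infty-\frac{d^2}4\Big|\le Cd,\qquad cd^2\le\operatorname{Var}V_\infty\le Cd^2,\qquad\Big\|K_\infty-\frac{d^2}4\Big\|_2\le Cd,
$$
*and the limiting shape satisfies $\|\Psi\|_2\le C$. For $d=2$,*
$$
\mathbb EV_\infty=\frac52-\frac{\log(1+\sqrt2)}{2\sqrt2}.
$$

*Proof.* By Proposition 2, we may work with uniform points in the unit ball and $B=1$. Let
$$
\Delta=\sum_{i\le K}w_i\log(Kw_i)\in[0,\log D].
$$

*Step 1: $\mathbb E\Delta^2\le C$ under the limit law.* We may assume that $d$ is large. As $n\to\infty$, (8) gives $\kappa(m)\to D/2$ in probability. Theorem 1(i), Lemma 3 and Chebyshev's inequality then show that the event
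$$
\mathcal A=\{K_\infty\ge d^2/8,\ \Psi\le d^{1/3}\}
$$
fails with probability at most $Cd^{-2/3}\log^2d$.

By (3), we have $\max_ab_a\le3+4\Psi$, $\sum_a(b_a-1)^2\le16\Psi(1+\Psi)$ and $\sum_a[1-b_a]_+\le\sqrt{8d\Psi}$. Since $\operatorname{tr}G^2=d$, we also have $\gamma_a=b_a(1+\frac1d\sum_l(b_l-1)^2)^{-1/2}$. On $\mathcal A$ it follows that
$$
\sum_a[-\log\gamma_a]_+\le2\Psi+\sqrt{8d\Psi}+8\Psi(1+\Psi)\le Cd^{2/3}.
$$
The operator $X\mapsto G^{-1}XG^{-1}$ has eigenvalues $1/(\gamma_a\gamma_b)$ for $a\le b$. Using it as the inner product multiplies a Gram determinant by at most the product of those that exceed one. The last product in (9) is at most one, so
$$
F_k\le e^{Cd^{5/3}}c_k\det[(y_i^Ty_j)^2]\quad\text{on }\mathcal A. \tag{12}
$$

The right side does not depend on $w$. For uniform $y$, the second-moment operator of $yy^T$ has the eigenvalue $1/d$ once and the eigenvalue $2/(d(d+2))$ with multiplicity $D-1$. By the Cauchy–Binet formula, the reference mean of $\det[(y_i^Ty_j)^2]$ is $k!$ times the $k$th elementary symmetric function of these eigenvalues. Thus
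$$
\sum_kc_k\,\mathbb E_{\rm ref}\det[(y_i^Ty_j)^2]\le\frac4{d\,2^D}\Big(1+\frac d2\Big)\Big(1+\frac d{d+2}\Big)^{D-1}\le2. \tag{13}
$$

Under the reference measure, $w_i=e_i/\sum_le_l$ with independent standard exponential variables $e_i$. Outside an event of probability $e^{-ck}$, we have $\sum_le_l\ge k/2$, and then
$$
\Delta\le\frac2k\sum_iu_i,\qquad u_i=e_i\min([\log(2e_i)]_+,\log k).
$$
Moreover,
$$
\mathbb E\exp\Big(\frac{u_i}{2\log k}\Big)\le1+\frac{\mathbb E[u_i\exp(e_i/2)]}{2\log k}\le\exp\Big(\frac C{\log k}\Big).
$$
Markov's inequality gives $\Pr_{\rm ref}(\Delta>C_0)\le2e^{-ck/\log k}$ for an absolute constant $C_0$. By (12) and (13),
$$
\Pr(\mathcal A,\ \Delta>C_0)\le4\exp\big(Cd^{5/3}-cd^2/\log d\big).
$$
Since $\Delta\le\log D$, this proves the claim.

*Step 2: the bounds in dimension $d$.* Return to finite $n$ and order the contact points by norm. The $l$th one has $W_l\ge le^{-\zeta}$. Apply $uv\le u\log u-u+e^v$ with $u=Kw_l$ and $v=\frac12\log(K/l)$. Summing over $l$ gives $\sum_lw_l\log(K/l)\le2\Delta+2$. Then (4) and $V/K\le2+\xi$ imply
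$$
\Psi\le\log(2+\xi)+\zeta+2\Delta+2.
$$
By Step 1 and convergence in total variation, $\limsup_n\|\Psi\|_2\le C$. Proposition 1 now gives $\|K_\infty-D/2\|_2\le Cd$. The conditional Gamma law gives $\mathbb EV_\infty=\mathbb EK_\infty$ and $\operatorname{Var}V_\infty=\mathbb EK_\infty+\operatorname{Var}K_\infty$. The stated bounds follow, using $K_\infty\ge d$ for small $d$.

*Step 3: the plane.* Here $K_\infty\in\{2,3\}$ and $c_3=1/3$. Take $k=3$, write $y_j=(\cos\phi_j,\sin\phi_j)$, and let $u=\det G$. Then
$$
u^2=1-\Big|\sum_jw_je^{2\mathrm i\phi_j}\Big|^2,\qquad\operatorname{tr}G=\sqrt{2+2u},
$$
and
$$
F_3=\tfrac13\det[(y_i^Ty_j)^2]\;u^{-3}\sqrt{\frac{2u}{1+u}}.
$$
The last determinant has reference mean $3!\cdot\frac12\cdot\frac14\cdot\frac14=\frac3{16}$. It is proportional to $\prod_{j<l}|e^{2\mathrm i\phi_j}-e^{2\mathrm i\phi_l}|^2$.

By Weyl's integration formula, under this weight the $e^{2\mathrm i\phi_j}$ are distributed as the eigenvalues of a Haar unitary $3\times3$ matrix $U$. The squared moduli of the first coordinates of its eigenvectors are uniform on the simplex and independent of the eigenvalues. Hence $\sum_jw_je^{2\mathrm i\phi_j}$ has the law of $U_{11}$. As $|U_{11}|^2$ is $\mathrm{Beta}(1,2)$, the variable $u$ has density $4u^3$ on $[0,1]$. Therefore
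$$
\Pr(K_\infty=3)=\frac14\int_0^1\sqrt{\frac{2u}{1+u}}\,du=\frac12-\frac{\log(1+\sqrt2)}{2\sqrt2},
$$
and $\mathbb EV_\infty=2+\Pr(K_\infty=3)$. □

By (3), the bound on $\Psi$ means that a typical eigenvalue of the limiting metric differs from the mean by a relative amount $O(d^{-1/2})$. The factor $d^2/4$ is thus gained by an ellipsoid whose axes are mostly almost equal.

## 5. Conclusion

We have quantified what ME² gains by learning an ellipsoid instead of a ball. For locally uniform negatives, the mean eigenvalue of the metric determines the number of contact points up to $O(d\log d)$. With a hard margin and a large sample, about half of the parameters are fixed by contacts. The mean mass, and with it the false positive rate, is then about $d^2/4$ times that of the ball.

Several questions remain. We removed the logarithm from the error term only in the large-sample, hard-margin limit, and we do not know whether it is needed elsewhere. The terms of the sum in (13) are nearly binomial weights, which suggests a central limit theorem for $K_\infty$ with variance $D/4$. We have not proved this. Finally, our results concern a single ellipsoid. The classifier of [10] combines several ellipsoids with a nearest neighbor test, and its error would require their joint law.
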